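\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for BDR]{Bivariate distribution regression; a short proof of the functional central limit theorem and bootstrap validity}
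\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
Bivariate distribution regression (BDR) describes the conditional distribution of two outcomes by a bivariate probit at each pair of thresholds. \citet{BDR} give a functional central limit theorem for the resulting counterfactual distributions, tails included, and show that the exchangeable bootstrap reproduces the limit. We give a short proof of their theorem. The thresholds enter the likelihood only through four binary variables, so the estimator is the same finite-dimensional procedure at every pair of thresholds. After passing to subsequences, the classical arguments of Wald and Cram\'er give a deterministic linear expansion that is uniform in the thresholds. Both parts of the theorem follow from this expansion. The proof needs no theory of $Z$-processes, no derivatives with respect to the thresholds and no conditions on the densities of the outcomes.

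\medskip
\noindent\textbf{Keywords:} Distribution regression; functional central limit theorem; exchangeable bootstrap.

\noindent\textbf{JEL:} C14, C21.

\section{Introduction}

Distribution regression (DR) goes back to \citet{WG} and \citet{FP}. It estimates a conditional distribution by fitting a binary response model at each threshold of the outcome. Inference that is uniform over a continuum of thresholds is due to \citet{CFM}, who regard the coefficients as a $Z$-process, that is, as the roots of an indexed family of estimating equations. Their method was carried over to sample selection by \citet{CFL} and to models with extrapolated tails by \citet{CRRR}.

\citet{BDR}, henceforth CFMVV, use this method for two outcomes. Their main result, Theorem 5.1, is a functional central limit theorem (FCLT) and a bootstrap FCLT for the counterfactual conditional distributions, jointly with the empirical distribution of the covariates. Their proof, the only one we know of, rests on the Hadamard differentiability of the map from estimating equations to their roots. To apply that result they differentiate the population score with respect to the coefficients and both thresholds. They then treat the tail slopes as a second estimation problem, compute Hadamard derivatives on the body and on three tail regions, bound a covering number, and apply the functional delta method and its bootstrap version.

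Our proof starts from the observation that the thresholds only decide how the outcomes are turned into binary variables. Once this is done, the data lie in one compact space and the estimator solves five likelihood problems, none of which depends on the thresholds. Along any sequence of thresholds we can therefore extract a subsequence on which the laws of these data converge. What remains is a single parametric model, in which Fatou's lemma gives consistency and the first-order conditions give a linear expansion. The expansion holds for every measure close to the true one, so it serves the estimator and the bootstrap at once. From empirical process theory we take only textbook Donsker classes and the bootstrap limit theorem for sample averages. The part of the theorem that concerns the covariates already requires these tools.

The ingredients are old. The consistency argument is that of \citet{Wald}, the expansion is that of \citet{Cramer}, and stacking the scores of a sequential estimator follows \citet{Newey}. Deterministic expansions of likelihood-type functionals are developed by \citet{Clarke} and \citet{BCK}. \citet{Dudley} derives bootstrap validity from such expansions in the norm of a Donsker class. Subsequences are a familiar route to uniformity; see \citet{ACG}. The closest general results we know are those for indexed $Z$-estimators in \citet{Portier}, \citet{BCCW} and \citet{YTT}. They start from conditions such as uniform separation and empirical process control of the criterion away from the true value, which would still have to be verified here. This is not immediate, since the likelihood for the dependence parameter is unbounded below, need not be concave, and is maximized over a whole Euclidean space. Our contribution is the reduction of BDR, including its tails, to one parametric problem, which makes such verifications unnecessary.

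Sections \ref{s:model}--\ref{s:est} set out the model, the functionals and the estimator. Section \ref{s:theory} states the results and identifies some slips in the printed statement of CFMVV that have to be corrected for it to hold. Section \ref{s:conc} closes the main text, and Appendix \ref{app} contains all proofs.

\section{Bivariate Distribution Regression}\label{s:model}

Let $Y$ and $W$ be the outcomes, and let $X$ be a vector of covariates with values in $\mX$ whose first component is one. Write $\Phi$ and $\phi$ for the standard normal distribution and density, and $\Phi_2(\cdot,\cdot;\rho)$ and $\phi_2(\cdot,\cdot;\rho)$ for their bivariate versions with correlation $\rho$. For thresholds $y\in\mY\subseteq\R$ and $w\in\mW\subseteq\R$, the BDR model is
\begin{equation}\label{eq:model}
\begin{gathered}
F_{Y,W\mid X}(y,w\mid x)=\Phi_2(x'\mu_y,x'\nu_w;g(x'\delta_{yw})),\\
F_{Y\mid X}(y\mid x)=\Phi(x'\mu_y),\qquad F_{W\mid X}(w\mid x)=\Phi(x'\nu_w).
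\end{gathered}
\end{equation}
The link $g$ is a twice continuously differentiable increasing bijection from $\R$ to $(-1,1)$, for instance $\tanh$, with derivative $\dot g$.\footnote{CFMVV leave the regularity of the link implicit; their appendix differentiates $g$ twice and divides by $1-g^2$. Nothing below changes if the argument of $g$ uses only a subvector of $x$.} CFMVV take $\mY$ and $\mW$ to be the supports of the outcomes, but any sets will do.\footnote{At the largest point of a finite support the index is $+\infty$ and the joint distribution reduces to a marginal one. Such points can be included by using $\Phi$ in place of $\Phi_2$ in Appendix \ref{app:thm}.}

Fix $\underline y<\bar y$ in $\mY$. The body of $\mY$ is $\bar\mY:=\mY\cap[\underline y,\bar y]$, its tails are the parts of $\mY$ on either side, and $\bar y_y$ is the point of the body nearest to $y$. Define $\bar\mW$ and $\bar w_w$ in the same way. The tail restrictions of CFMVV, in the form used in their theorem and its proof, are
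\begin{equation}\label{eq:tail}
x'\mu_y=x'\mu_{\bar y_y}+(y-\bar y_y)\alpha_{\bar y_y},\quad
x'\nu_w=x'\nu_{\bar w_w}+(w-\bar w_w)\alpha_{\bar w_w},\quad
\delta_{yw}=\delta_{\bar y_y\bar w_w},
\end{equation}
with one slope $\alpha>0$ for each tail. The slope terms are zero in the body.

Each slope is estimated at a fixed auxiliary threshold in its tail. For $y$ in a tail, let $y^\circ$ be that threshold and put
\[
a_y:=(y^\circ-\bar y_y)\alpha_{\bar y_y}\neq0,\qquad s_y:=\frac{y-\bar y_y}{y^\circ-\bar y_y}>0 .
\]
For $y$ in the body, put $y^\circ:=y$ and $a_y:=s_y:=0$. For every $y\in\mY$ we then have
\begin{equation}\label{eq:shift}
x'\mu_y=x'\mu_{\bar y_y}+s_ya_y,\qquad F_{Y\mid X}(y^\circ\mid x)=\Phi(x'\mu_{\bar y_y}+a_y).
\end{equation}
Define $w^\circ$, $b_w$ and $s_w$ correspondingly. For $t=(y,w)\in\mY\mW:=\mY\times\mW$, let
\[
\theta_t:=(\mu_{\bar y_y},\ \nu_{\bar w_w},\ a_y,\ b_w,\ \delta_{\bar y_y\bar w_w}),\qquad s_t:=(s_y,s_w).
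\]
We regard $\theta_t$ as a column vector with five blocks, and write $\theta=(\mu,\nu,a,b,\delta)\in\R^{d_\theta}$ for a generic value.

\section{Functionals of Interest}\label{s:func}

There are two groups, $d\in\{0,1\}$. In group $d$ the law of $(Y,W,X)$ is $P^d$ and the parameter is $\theta^d_t$. For $j,k,l\in\{0,1\}$, let $\theta^{(jkl)}_t$ take $(\mu,a)$ from group $j$, $(\nu,b)$ from group $k$ and $\delta$ from group $l$. Thus $\theta_t^{(jkl)}=\sum_d\Pi_d^{(jkl)}\theta^d_t$ for two coordinate projections $\Pi_d^{(jkl)}$. By \eqref{eq:shift}, the counterfactual conditional distribution is
\begin{equation}\label{eq:F}
F^{(jkl)}_{tx}:=\Phi_2(x'\mu^j_y,x'\nu^k_w;g(x'\delta^l_{yw}))=\Lambda(\theta^{(jkl)}_t;x,s_t),
\end{equation}
where
\[
\Lambda(\theta;x,s):=\Phi_2(x'\mu+s_1a,\ x'\nu+s_2b;\ g(x'\delta)).
\]
This one formula covers the body and the tails. Averaging over the covariates of group $m$ gives
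\begin{equation}\label{eq:avg}
F^{(jklm)}_{t}:=\int F^{(jkl)}_{tx}\,\dd P^m .
\end{equation}
The decompositions and transition matrices of CFMVV are linear combinations of such averages.

\section{Estimation}\label{s:est}

Given $t=(y,w)$, let $I$, $J$, $I^\circ$ and $J^\circ$ equal $1$ when $Y\le\bar y_y$, $W\le\bar w_w$, $Y\le y^\circ$ and $W\le w^\circ$, respectively, and $-1$ otherwise. The estimator at $t$ uses only
\[
V_t:=(X,I,J,I^\circ,J^\circ)\in\mV:=\mX\times\{-1,1\}^4 .
\]
Define five likelihoods $L_q(V;\theta)$ on $\mV\times\R^{d_\theta}$, each with its response $C_q$:
\begin{equation}\label{eq:L}
\begin{aligned}
L_1&:=\Phi(IX'\mu), & C_1&:=I,\\
L_2&:=\Phi(JX'\nu), & C_2&:=J,\\
L_3&:=\Phi(I^\circ(X'\mu+a)), & C_3&:=I^\circ,\\
L_4&:=\Phi(J^\circ(X'\nu+b)), & C_4&:=J^\circ,\\
L_5&:=\Phi_2(IX'\mu,JX'\nu;IJg(X'\delta)),\qquad & C_5&:=(I,J).
\end{aligned}
\end{equation}
These functions do not depend on $t$, and $L_q$ involves only the first $q$ blocks of $\theta$. Under the model, $L_q(\cdot;\theta_t)$ is the conditional probability function of $C_q$ given $X$. We write $Qf:=\int f\,\dd Q$.

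\begin{algorithm}[BDR Estimator at a Measure $Q$]\label{alg}
Let $Q$ be a probability measure on $\R^2\times\mX$. For $q=1,\dots,5$ in turn, maximize $Q\log L_q(V_t;\theta)$ over the $q$th block of $\theta$, without constraints, keeping the earlier blocks at the values already found. Call the result $\theta_t(Q)$.
\end{algorithm}

For a pair $Q=(Q^0,Q^1)$, define $F^{(jkl)}_{tx}(Q)$ and $F^{(jklm)}_t(Q)$ by replacing $\theta^d_t$ with $\theta_t(Q^d)$ and $P^m$ with $Q^m$ in \eqref{eq:F} and \eqref{eq:avg}. The estimators $\hat F^{(jkl)}_{tx}$ and $\hat F^{(jklm)}_t$ are their values at the pair of empirical measures $\hat P=(\hat P^0,\hat P^1)$. Any choice of maximizers is allowed. We show that, with probability tending to one, they exist for all $t$ at once; otherwise the estimators are set to zero.

This is the estimator analyzed by CFMVV. In a tail, stage 3 is their estimator of the slope multiplied by $y^\circ-\bar y_y$. In the body its output is multiplied by $s_y=0$ and has no effect. The same holds for stage 4. As in their Section 5 and appendix, the estimator is defined at every threshold, and the endpoints of the bodies and the auxiliary thresholds are nonrandom.

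\subsection{Inference}
Given weights $\omega^d_1,\dots,\omega^d_{n_d}$ with average $\bar\omega^d$, let $\hat P^{d*}$ put mass $\omega^d_i/(n_d\bar\omega^d)$ on observation $i$ of group $d$, with $\hat P^{d*}:=\hat P^d$ if $\bar\omega^d=0$. The bootstrap draws $\hat F^{(jkl)*}_{tx}$ and $\hat F^{(jklm)*}_t$ are the same functionals evaluated at $\hat P^*=(\hat P^{0*},\hat P^{1*})$.\footnote{Step (4) of Algorithm 2 in CFMVV prints $\hat\mu_y$ and $\hat\nu_w$ without stars. We read them as bootstrap draws, as in their step (3). This is the version to which their proof applies, and it is needed to reproduce the contribution of the marginal estimators to the limit law of $\hat\delta_{yw}$.}

\section{Asymptotic Theory}\label{s:theory}

Let $S(V;\theta)$ stack the five scores, the $q$th being the gradient of $\log L_q$ with respect to the $q$th block. Put
\[
H^d_t:=P^d\,\partial_\theta S(V_t;\theta^d_t),\qquad \psi^d_t:=-(H^d_t)^{-1}S(V_t;\theta^d_t).
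\]

\begin{assumption}[Model and Sampling]\label{ass:model}
For $d\in\{0,1\}$: (1) Group $d$ supplies $n_d$ independent draws from $P^d$, the two samples are independent, and $n_d/n\to p_d>0$, where $n=n_0+n_1$. (2) $P^d$ obeys \eqref{eq:model} and \eqref{eq:tail}. (3) The set $\mX$ is compact and $P^d[XX']$ is nonsingular. (4) Uniformly in $t=(y,w)$, the vector $\delta^d_{yw}$ is bounded and the eigenvalues of the last diagonal block of $H^d_t$ are bounded away from zero.
\end{assumption}

This follows from Assumption 5.1 of CFMVV; in particular, their nonsingular probit Hessian forces $P^d[XX']$ to be nonsingular. We do not use their conditions on the supports and densities of the outcomes, or the assumed uniqueness of the root of the population score. The outcomes may, for example, have both mass points and a continuous part in the body. The next assumption is their Assumption 5.2.

\begin{assumption}[Exchangeable Bootstrap]\label{ass:boot}
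For each sample size, the two weight vectors are nonnegative, exchangeable, and independent of each other and of the data. For $d\in\{0,1\}$ and some $\epsilon>0$,
\[
\sup_n\Ep(\omega^d_1)^{2+\epsilon}<\infty,\qquad \bar\omega^d\to_\Pr1,\qquad \frac1{n_d}\sum_{i=1}^{n_d}(\omega^d_i-\bar\omega^d)^2\to_\Pr1 .
\]
\end{assumption}

The main step of the proof involves no sampling. A rectangle is a product of intervals, which may be unbounded.

\begin{lemma}[Deterministic Expansion of the Coefficients]\label{lem:exp}
Let $P=P^d$ satisfy Assumption \ref{ass:model}(2)--(4), and omit the group index. Then $\theta_t$, $H_t^{-1}$ and $\psi_t$ are bounded uniformly in $t$. If $Q_n$ are probability measures on $\R^2\times\mX$ such that $Q_n(A)\to P(A)$ uniformly over rectangles $A$, then for large $n$ the vector $\theta_t(Q_n)$ exists for every $t$, and
\[
\theta_t(Q_n)-\theta_t=(\mathrm{Id}+o(1))\,(Q_n-P)\psi_t ,
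\]
where the matrix $o(1)$ tends to zero uniformly in $t\in\mY\mW$.
\end{lemma}

Let $\mF:=\mF_0\cup\mF_1$. The class $\mF_0$ consists of all the functions $x\mapsto F^{(jkl)}_{tx}$ and the indicators of all rectangles in the space of $(Y,W,X)$. The class $\mF_1$ is any class, possibly empty, that is suitably measurable and Donsker under $P^0$ and $P^1$.\footnote{Suitably measurable means image admissible Suslin. Like CFMVV, we otherwise leave measurability aside; probabilities and expectations are outer ones where necessary.} For $f\in\mF$, define
\begin{align*}
\hat Z^{(jkl)}_{tx}&:=\sqrt n\,(\hat F^{(jkl)}_{tx}-F^{(jkl)}_{tx}), & \hat G^m(f)&:=\sqrt n\,(\hat P^m-P^m)f,\\
\hat Z^{(jkl)*}_{tx}&:=\sqrt n\,(\hat F^{(jkl)*}_{tx}-\hat F^{(jkl)}_{tx}), & \hat G^{m*}(f)&:=\sqrt n\,(\hat P^{m*}-\hat P^m)f .
\end{align*}
For functions of $x$ alone, $\hat G^m$ is the process $\hat G^m_X$ of CFMVV. Weak convergence is denoted by $\leadsto$. We write $Z_n^*\leadsto_\Pr Z$ if $\sup_{h\in\mathrm{BL}_1}|\Ep_\omega h(Z_n^*)-\Ep h(Z)|\to_\Pr0$. Here $\Ep_\omega$ integrates over the weights with the data held fixed, and $\mathrm{BL}_1$ is the set of $1$-Lipschitz functions bounded by one.

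\begin{theorem}[FCLT and Bootstrap FCLT; CFMVV, Theorem 5.1]\label{thm}
(i) Under Assumption \ref{ass:model}, jointly in $j,k,l,m\in\{0,1\}$,
\[
(\hat Z^{(jkl)}_{tx},\hat G^m(f))\leadsto(Z^{(jkl)}_{tx},G^m(f))\quad\text{in }\ell^\infty(\mY\mW\mX\mF).
\]
The limit is tight and Gaussian. It is given by $G^m:=p_m^{-1/2}\mathbb G^m$, where $\mathbb G^0$ and $\mathbb G^1$ are independent Brownian bridges for $P^0$ and $P^1$, and
\begin{equation}\label{eq:limit}
Z^{(jkl)}_{tx}:=D^{(jkl)}_{tx}\sum_{d\in\{0,1\}}\Pi^{(jkl)}_d\,G^d(\psi^d_t),\qquad D^{(jkl)}_{tx}:=\partial_\theta\Lambda(\theta^{(jkl)}_t;x,s_t).
\end{equation}
(ii) Under Assumptions \ref{ass:model} and \ref{ass:boot}, jointly in the same indexes,
\[
(\hat Z^{(jkl)*}_{tx},\hat G^{m*}(f))\leadsto_\Pr(Z^{(jkl)}_{tx},G^m(f))\quad\text{in }\ell^\infty(\mY\mW\mX\mF).
\]
\end{theorem}

\begin{remark}[Relation to the Printed Statement]
The limit in CFMVV has three terms. The $(\mu,\nu,\delta)$ blocks of \eqref{eq:limit} give the first. The $a$ and $b$ blocks give the two tail terms, because $s_ya_y=(y-\bar y_y)\alpha_{\bar y_y}$. We have corrected three points.

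(a) The printed scale factor is $\sqrt{p_m}$. It must be $p_m^{-1/2}$, since $\hat G^m(f)$ has variance $(n/n_m)\mathrm{Var}_{P^m}(f)$.

(b) The derivative is evaluated at the indexes for $(y,w)$ rather than at those for $(\bar y_y,\bar w_w)$, and $\psi^d_t$ carries a minus sign. In both respects we follow the appendix of CFMVV.

(c) CFMVV describe $\mF$ as a totally bounded class containing $\mF_0$. The conclusion cannot hold for every such class. If the law of $X$ has no atoms, adding the indicators of all finite subsets of $\mX$ preserves total boundedness in $L^2$ but gives $\sup_f\hat G^m(f)\ge\sqrt n$. Convergence of $\hat G^m$ to a tight limit means precisely that $\mF$ is $P^m$-Donsker. Theorem \ref{thm} proves this for $\mF_0$, and covers every suitably measurable enlargement for which the conclusion can hold.
\end{remark}

\begin{corollary}[FCLT and Bootstrap FCLT for the Joint Distributions]\label{cor}
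Let $Z^{(jklm)}_t:=\int Z^{(jkl)}_{tx}\,\dd P^m+G^m(F^{(jkl)}_{t\,\cdot})$. Under the respective assumptions of Theorem \ref{thm}, in $\ell^\infty(\mY\mW)$ and jointly in $j,k,l,m$,
\[
\sqrt n\,(\hat F^{(jklm)}_t-F^{(jklm)}_t)\leadsto Z^{(jklm)}_t,\qquad
\sqrt n\,(\hat F^{(jklm)*}_t-\hat F^{(jklm)}_t)\leadsto_\Pr Z^{(jklm)}_t .
\]
\end{corollary}

\section{Conclusion}\label{s:conc}

The limit theory of BDR reduces to that of one parametric model for four binary variables and the covariates. Uniformity over the thresholds comes from compactness, so the coefficients need not be smooth, or even continuous, in the thresholds. The argument does use correct specification and bounded covariates, as does the theorem of CFMVV. It says nothing about bodies or auxiliary thresholds that move into the tails as the sample grows.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and Auxiliary Results}
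Besides elementary probability, we use two published results.

\smallskip
\noindent\textbf{(D)} \emph{Donsker classes} (\citealp[Examples 19.7 and 19.20]{vdV}; \citealp[Sections 2.5, 2.6 and 2.10]{vdVW}). Under any probability measure, the indicators of rectangles form a Donsker class. So does a uniformly bounded family $\{f_\gamma\}$ of measurable functions, indexed by a bounded subset of a Euclidean space, that satisfies $\|f_\gamma-f_{\tilde\gamma}\|_\infty\le K|\gamma-\tilde\gamma|$ for a constant $K$. Finite unions of Donsker classes are Donsker, as are the pairwise sums and products of two uniformly bounded Donsker classes.

\smallskip
\noindent\textbf{(B)} \emph{Bootstrap of averages} (\citealp{PW}; \citealp[Theorem 3.6.13]{vdVW}). If $\mH$ is suitably measurable and $P^d$-Donsker, and Assumption \ref{ass:boot} holds, then\footnote{The cited theorem asks that $\int_0^\infty\Pr(|\omega^d_1-\bar\omega^d|>z)^{1/2}\dd z$ be bounded and that $\Ep\max_i|\omega^d_i-\bar\omega^d|=o(\sqrt{n_d})$. Both hold because the variables $\omega^d_i-\bar\omega^d$ are bounded in $L^{2+\epsilon}$.}
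\[
n_d^{-1/2}\sum_{i=1}^{n_d}(\omega^d_i-\bar\omega^d)f(Y^d_i,W^d_i,X^d_i)\leadsto_\Pr\mathbb G^d(f)\quad\text{in }\ell^\infty(\mH).
\]

A remainder $r_n$ that is $o_\Pr(1)$ under the joint law of the data and weights does not affect $\leadsto_\Pr$. Indeed, for $h\in\mathrm{BL}_1$ it changes $\Ep_\omega h$ by at most $\Ep_\omega\min(2,\|r_n\|)$, whose mean tends to zero.

Until Appendix \ref{app:thm} we fix a group, omit its index, and let $F_X$ be its covariate distribution. Each $L_q$ takes values in $(0,1)$, and $L_q$, $S$ and $\partial_\theta S$ are continuous on $\mV\times\R^{d_\theta}$. The function $\Phi_2$ is continuous on $\R^2\times[-1,1]$, and $\partial_\rho\Phi_2=\phi_2>0$ for $|\rho|<1$ \citep{Plackett}.

Say that a law $R$ on $\mV$ \emph{fits} $\theta$ if under $R$ the covariates have law $F_X$ and, for each $q$, the conditional probability function of $C_q$ given $X$ is $L_q(\cdot;\theta)$. Equivalently,
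\[
R[h(X)1(C_q=c)]=\int h(x)L_q(x,c;\theta)\,\dd F_X(x)
\]
for all $q$, all $c$ and all continuous $h$, where $L_q(x,c;\theta)$ is the value of $L_q$ at $X=x$, $C_q=c$. In this form it is clear that the property is preserved when $R$ converges weakly and $\theta$ converges. The law of $V_t$ under $P$ fits $\theta_t$.

\begin{lemma}[Consistency in the Parametric Model]\label{lem:wald}
Let $R_n\to R$ weakly on $\mV$, where $R$ fits $\theta$. For large $n$ the successive maximizations of $R_n\log L_q$, $q=1,\dots,5$, have solutions, and any sequence of solutions converges to $\theta$.
\end{lemma}

\begin{proof}
By Skorohod's representation, take $V_n\to V$ almost surely with laws $R_n$ and $R$. The signs in $V_n$ eventually equal those in $V$. Below, $X$ and $C_q$ refer to $V$.

We use induction on $q$. Suppose that the solutions for the earlier blocks converge to the corresponding blocks of $\theta$, and let $\beta$ be the $q$th block of $\theta$. Let $\ell_n(\gamma)$ be $\log L_q$ evaluated at $V_n$, at those solutions, and at the value $\gamma$ of the $q$th block. Define $\ell(\gamma)$ likewise from $V$ and the earlier blocks of $\theta$. The set
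\[
B_n:=\{\gamma:\Ep\ell_n(\gamma)\ge\Ep\ell_n(\beta)\}
\]
is closed and contains $\beta$. It suffices to show that every sequence $\beta_n\in B_n$ converges to $\beta$. For then $B_n$ is eventually compact, the continuous function $\Ep\ell_n$ attains its maximum, and all maximizers converge to $\beta$.

Since $\ell_n\le0$, Fatou's lemma and bounded convergence give, along any subsequence,
\begin{equation}\label{eq:fatou}
\Ep\big[\limsup\ell_n(\beta_n)\big]\ \ge\ \lim\Ep\ell_n(\beta)\ =\ \Ep\ell(\beta)\ >\ -\infty .
\end{equation}

Suppose that $|\beta_n|\to\infty$ and $\beta_n/|\beta_n|\to e$ along a subsequence. For $q=3,4$ the index containing $\beta_n$ tends to $\pm\infty$ almost surely. For $q=1,2,5$ it does so on $\{X'e\ne0\}$, which has positive probability because $\Ep[XX']$ is nonsingular. When the index diverges, there is a value of $C_q$, determined by $X$, whose fitted probability tends to zero. This is clear for $q\le4$. For $q=5$ the correlation tends to $\pm1$, so the limiting normal law lies on a line and gives no mass to one of the four quadrants with corner $(X'\mu,X'\nu)$. But $R$ fits $\theta$, so every value of $C_q$ has positive probability given $X$. Hence $\ell_n(\beta_n)\to-\infty$ with positive probability, contrary to \eqref{eq:fatou}.

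Thus $\beta_n$ is bounded, and by \eqref{eq:fatou} any limit point $\tilde\beta$ satisfies $\Ep\ell(\tilde\beta)\ge\Ep\ell(\beta)$. The difference $\Ep\ell(\beta)-\Ep\ell(\tilde\beta)$ is an average Kullback--Leibler divergence. Therefore $\tilde\beta$ and $\beta$ give the same conditional probabilities almost surely. As $\Phi$, $g$ and $\rho\mapsto\Phi_2(u_1,u_2;\rho)$ are strictly increasing, the two indexes agree almost surely. Nonsingularity of $\Ep[XX']$ gives $\tilde\beta=\beta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}

\noindent\textbf{Bounds.} For $y\in\bar\mY$, monotonicity of the conditional distribution gives $X'\mu_{\underline y}\le X'\mu_y\le X'\mu_{\bar y}$ almost surely. So $\mu_y'\Ep[XX']\mu_y$ is bounded on $\bar\mY$, and hence so is $\mu_y$. The same holds for $\nu_w$. Since $a_y$ and $b_w$ take finitely many values, $\theta_t$ is bounded. By continuity, so are $S(V_t;\theta_t)$ and $H_t$.

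The matrix $H_t$ is block lower triangular. Because $(\log\Phi)''$ is negative and continuous, there is $\kappa>0$ such that its first two diagonal blocks are at most $-\kappa\,\Ep[XX']$ and the next two are at most $-\kappa$. The last is controlled by Assumption \ref{ass:model}(4). Thus $|\det H_t|$ is bounded away from zero, and $H_t^{-1}$ and $\psi_t$ are bounded. Differentiating $\sum_cL_q(x,c;\theta)=1$ shows that $PS(V_t;\theta_t)=0$.

\smallskip
\noindent\textbf{Expansion.} Take arbitrary thresholds $t_n$ and arbitrary choices of maximizers. It suffices to show that every subsequence has a further subsequence along which the claim holds at $t=t_n$. Since $\theta_t$ is bounded and $\mV$ is compact, we may assume that $\theta_{t_n}\to\theta$ and that the law of $V_{t_n}$ under $P$ converges weakly to some $R$. Then $R$ fits $\theta$.

Prescribing the four signs and requiring $X\le x$ defines a rectangle in the space of $(Y,W,X)$. The difference between the distribution functions of $V_{t_n}$ under $Q_n$ and under $P$ therefore tends to zero uniformly. So the law $R_n$ of $V_{t_n}$ under $Q_n$ also converges to $R$. By Lemma \ref{lem:wald}, $\theta_{t_n}(Q_n)$ eventually exists, and $\Delta_n:=\theta_{t_n}(Q_n)-\theta_{t_n}\to0$. The first-order conditions read
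\begin{gather*}
0=R_nS(\cdot\,;\theta_{t_n}+\Delta_n)=(Q_n-P)S(V_{t_n};\theta_{t_n})+\bar H_n\Delta_n,\\
\bar H_n:=\int_0^1R_n\,\partial_\theta S(\cdot\,;\theta_{t_n}+z\Delta_n)\,\dd z .
\end{gather*}
As $\partial_\theta S$ is uniformly continuous on compact sets, $\bar H_n$ and $H_{t_n}$ both converge to $R\,\partial_\theta S(\cdot\,;\theta)$. This limit is invertible because $|\det H_{t_n}|$ is bounded away from zero. Hence
\[
\Delta_n=\bar H_n^{-1}H_{t_n}\,(Q_n-P)\psi_{t_n},\qquad \bar H_n^{-1}H_{t_n}\to\mathrm{Id},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

\textsc{Step 1.} (Empirical measures). Each component of $\psi^d_t$ has the form
\[
\sum_{c\in\{-1,1\}^4}1_{A_c}\;e'S((x,c);\theta),
\]
where the $A_c$ are rectangles and $(e,\theta)$ lies in a fixed ball. On that ball $e'S$ is bounded and Lipschitz in $(e,\theta)$, uniformly in $x$. Each function $x\mapsto F^{(jkl)}_{tx}$ has the form
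\[
\Phi_2(x'\mu+\tan\sigma_1,\ x'\nu+\tan\sigma_2;\ g(x'\delta)),
\]
with $(\mu,\nu,\delta)$ in a fixed ball and $|\sigma_1|,|\sigma_2|<\pi/2$. Its derivatives in these parameters are bounded, because $0\le\partial_{u_i}\Phi_2(u_1,u_2;\rho)\le\phi(u_i)$ and $(1+z^2)\phi(z)$ is bounded.

Let $\mH$ be the union of these two families, the indicators of rectangles, and $\mF_1$. It contains $\mF$ and is Donsker under each $P^d$ by (D). It is suitably measurable, since apart from $\mF_1$ it consists of Borel families with Euclidean parameters. In $\ell^\infty(\mH)^2$, with $P=(P^0,P^1)$ and $G=(G^0,G^1)$, we obtain
\begin{equation}\label{eq:emp}
\hat G:=\sqrt n\,(\hat P-P)\leadsto G,\qquad \hat G^*:=\sqrt n\,(\hat P^*-\hat P)\leadsto_\Pr G .
\end{equation}
The second statement, which is needed only for (ii), holds because $\hat G^{d*}$ is the process in (B) multiplied by $\sqrt{n/n_d}/\bar\omega^d\to_\Pr p_d^{-1/2}$. Both statements are joint across groups by independence: the bounded Lipschitz distance between two product laws is at most the sum of the distances between their factors.

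\smallskip
\textsc{Step 2.} (Linearization). Fix $j,k,l$ and omit the superscript $(jkl)$. With $u_1=x'\mu+s_1a$, $u_2=x'\nu+s_2b$ and $\rho=g(x'\delta)$,
\[
\partial_\theta\Lambda=\big(x'\partial_{u_1}\Phi_2,\ \ x'\partial_{u_2}\Phi_2,\ \ s_1\partial_{u_1}\Phi_2,\ \ s_2\partial_{u_2}\Phi_2,\ \ x'\dot g(x'\delta)\phi_2\big),
\]
where $\partial_{u_1}\Phi_2=\phi(u_1)\Phi\big((u_2-\rho u_1)/\sqrt{1-\rho^2}\big)$ and $\partial_{u_2}\Phi_2$ is symmetric. These two functions and $\phi_2$ extend continuously to $[-\infty,\infty]^2\times(-1,1)$. Moreover, if $s_1\to\infty$ while $x'\mu$ stays bounded and $a$ tends to a nonzero limit, then $s_1\partial_{u_1}\Phi_2\le s_1\phi(u_1)\to0$. The same holds for $s_2$. So $\partial_\theta\Lambda$ extends continuously to the open subset
\[
U:=\{(\theta,x,s):(a,s_1)\ne(0,\infty),\ (b,s_2)\ne(0,\infty)\}
\]
of $\R^{d_\theta}\times\mX\times[0,\infty]^2$.

The points $(\theta_t,x,s_t)$ have compact closure in $U$. Indeed, $\theta_t$ is bounded, and $s_y\neq0$ only in the tails, where $a_y$ is one of finitely many nonzero constants; similarly for $s_w$. On a compact neighborhood of this closure in $U$, the gradient is bounded and uniformly continuous. Hence $D_{tx}$ is bounded, and the mean value theorem gives
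\[
\sup_{t,x}|\Lambda(\theta_t+\Delta;x,s_t)-F_{tx}-D_{tx}\Delta|=o(|\Delta|)\quad\text{as }\Delta\to0 .
\]
Let $\|Q-P\|:=\max_d\sup_{f\in\mH}|(Q^d-P^d)f|$. Substituting the expansion of Lemma \ref{lem:exp} for $\Delta$, we find that, as $\|Q-P\|\to0$,
\begin{equation}\label{eq:lin}
F_{tx}(Q)-F_{tx}=D_{tx}\sum_d\Pi_d\,(Q^d-P^d)\psi^d_t+o(\|Q-P\|)\quad\text{uniformly in }(t,x).
\end{equation}

\smallskip
\textsc{Step 3.} (Limit laws). Let $M$ map $z=(z^0,z^1)\in\ell^\infty(\mH)^2$ to the collection of functions
\[
(t,x,f)\mapsto\Big(D^{(jkl)}_{tx}\sum_d\Pi^{(jkl)}_dz^d(\psi^d_t),\ z^m(f)\Big),\qquad j,k,l,m\in\{0,1\}.
\]
This map is linear and bounded, and $MG$ is the limit in the theorem. By \eqref{eq:emp}, $\|\hat P-P\|$ and $\|\hat P^*-P\|$ are $O_\Pr(n^{-1/2})$. Taking $Q=\hat P$ in \eqref{eq:lin} shows that the processes in (i) equal $M\hat G+o_\Pr(1)$. Taking $Q=\hat P^*$ and subtracting shows that the processes in (ii) equal $M\hat G^*+o_\Pr(1)$. A bounded linear map is Lipschitz and so preserves both $\leadsto$ and $\leadsto_\Pr$. Both parts now follow from \eqref{eq:emp}. \qed

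\subsection{Proof of Corollary \ref{cor}}
Integrating \eqref{eq:lin} against $Q^m$ gives, uniformly in $t$,
\[
F^{(jklm)}_t(Q)-F^{(jklm)}_t=(Q^m-P^m)F_{t\,\cdot}+(Q^mD_{t\,\cdot})\sum_d\Pi_d\,(Q^d-P^d)\psi^d_t+o(\|Q-P\|).
\]
By Step 2 the functions $x\mapsto D_{tx}$ are uniformly bounded and equicontinuous on $\mX$. They are therefore totally bounded in the supremum norm. Since $\|Q-P\|\to0$ implies weak convergence of the laws of $X$, it follows that $\sup_t|(Q^m-P^m)D_{t\,\cdot}|\to0$. We may thus replace $Q^mD_{t\,\cdot}$ by $P^mD_{t\,\cdot}$ in the display. Its leading part is then a bounded linear function of $Q-P$, and the argument of Step 3 applies. \qed

\begin{thebibliography}{99}

\bibitem[Andrews et al.(2020)]{ACG}
Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.

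\bibitem[Bednarski et al.(1991)]{BCK}
Bednarski, T., B. R. Clarke, and W. Kolkiewicz (1991). Statistical expansions and locally uniform Fr\'echet differentiability. \emph{Journal of the Australian Mathematical Society, Series A} 50, 88--97.

\bibitem[Belloni et al.(2018)]{BCCW}
Belloni, A., V. Chernozhukov, D. Chetverikov, and Y. Wei (2018). Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. \emph{Annals of Statistics} 46, 3643--3675.

\bibitem[Chernozhukov et al.(2013)]{CFM}
Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268.

\bibitem[Chernozhukov et al.(2018)]{CFL}
Chernozhukov, V., I. Fern\'andez-Val, and S. Luo (2018). Distribution regression with sample selection, with an application to wage decompositions in the UK. arXiv:1811.11603.

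\bibitem[Chernozhukov et al.(2024)]{CRRR}
Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren, and F. Vella (2024). Conditional rank-rank regression. arXiv:2407.06387.

\bibitem[Chernozhukov et al.(2025)]{BDR}
Chernozhukov, V., I. Fern\'andez-Val, J. Meier, A. van Vuuren, and F. Vella (2025). Bivariate distribution regression; theory, estimation and an application to intergenerational mobility. arXiv:2508.12716.

\bibitem[Clarke(1983)]{Clarke}
Clarke, B. R. (1983). Uniqueness and Fr\'echet differentiability of functional solutions to maximum likelihood type equations. \emph{Annals of Statistics} 11, 1196--1205.

\bibitem[Cram\'er(1946)]{Cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[Dudley(1990)]{Dudley}
Dudley, R. M. (1990). Nonlinear functionals of empirical measures and the bootstrap. In \emph{Probability in Banach Spaces 7}, 63--82. Birkh\"auser.

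\bibitem[Foresi and Peracchi(1995)]{FP}
Foresi, S., and F. Peracchi (1995). The conditional distribution of excess returns: an empirical analysis. \emph{Journal of the American Statistical Association} 90, 451--466.

\bibitem[Newey(1984)]{Newey}
Newey, W. K. (1984). A method of moments interpretation of sequential estimators. \emph{Economics Letters} 14, 201--206.

\bibitem[Plackett(1954)]{Plackett}
Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

\bibitem[Portier(2015)]{Portier}
Portier, F. (2015). Efficiency of Z-estimators indexed by the objective functions. arXiv:1509.04413.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW}
Pr{\ae}stgaard, J., and J. A. Wellner (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Annals of Probability} 21, 2053--2086.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

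\bibitem[van der Vaart and Wellner(1996)]{vdVW}
van der Vaart, A. W., and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\bibitem[Williams and Grizzle(1972)]{WG}
Williams, O. D., and J. E. Grizzle (1972). Analysis of contingency tables having ordered response categories. \emph{Journal of the American Statistical Association} 67, 55--63.

\bibitem[Yomakou et al.(2026)]{YTT}
Yomakou, A. M., A. Taamouti, and E. S. Tsyawo (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

\end{thebibliography}

\end{document}
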